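# Fitting Tree Linear Cascades in Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree linear cascade explains each component of a random vector by one parent and leaves uncorrelated errors. Given an arbitrary covariance in dimension $d$, we seek the cascade whose errors are closest to uncorrelated in operator norm. We give a polynomial-time algorithm that comes within a factor $O(\sqrt{\log d})$ of the optimum. It needs no assumption on degrees, edge strengths, conditioning or distribution. The maximum spanning tree used by cascade regression and Gaussian Chow-Liu can lose a factor $\Omega(\sqrt d)$, even after its coefficients are refitted. We also show that any factor below $\sqrt2$ is NP-hard, and we give a finite-sample form of the guarantee.

## I. Introduction

A structural equation model is convincing when its errors retain no dependence that the graph should have explained. Landolfi and Lall [1] isolate a minimal form of this requirement. Their *tree linear cascade* is a model $x=Ax+e$ in which $A$ follows a rooted tree and the components of $e$ are uncorrelated. They show that the maximum spanning tree of squared correlations identifies the tree. The same tree solves a least-squares problem, called *cascade regression*, and agrees with the Gaussian Chow-Liu tree [2].

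Measured errors are never exactly uncorrelated. Suppose that some cascade leaves nearly uncorrelated errors. Can we find one that does?

*Cascade whitening.* We score a cascade by the operator-norm distance from the correlation matrix of its errors to the identity. A small score means that the model gets the variance of every linear function of $x$ nearly right. The model then answers every linear prediction question nearly optimally, however many variables are involved.

*Gaussian Chow-Liu.* The maximum spanning tree does not solve this problem. It can make many small mistakes that all point in one direction. We give cascades with score $O(d^{-1/2})$ for which every cascade on the Chow-Liu tree has score bounded away from zero.

*Contributions.* The main result is an $O(\sqrt{\log d})$-approximation algorithm for cascade whitening (Theorem 1). It applies when edges are too weak or too strong for the tree to be identifiable. To our knowledge, no subpolynomial ratio was known. We complement it with a hardness result (Theorem 2), the lower bound for Chow-Liu (Theorem 3), and a sample bound (Corollary 1).

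*Outline.* Section II covers earlier work. Section III defines the score, and Section IV treats its minimization. Section V concerns Chow-Liu, Section VI concerns data, and Section VII concludes. The lemmas behind Theorem 1 are in the Appendix.

### Notation and preliminaries

Throughout, $x$ is a zero-mean random vector in $\mathbb R^d$, $d\ge3$, with covariance $\Sigma\succ0$. We put $L=\log d$. Matrix norms are operator norms. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

For a tree $T$ with root $r$, the set $\operatorname{sparse}(T,r)$ consists of the matrices with $A_{ij}=0$ unless $j$ is the parent of $i$. The set $\mathcal S(T)$ consists of the symmetric matrices whose off-diagonal support lies in $T$.

We describe convex programs as if they were solved exactly. The estimates tolerate constant-factor losses, so polynomially many bits suffice for rational $\Sigma$.

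## II. Related Work

Chow-Liu is optimal for Kullback-Leibler divergence [2], and its sample complexity for discrete models is well understood [3], [4]. An operator-norm error $\delta$ permits a divergence of order $d\delta^2$. Guarantees in divergence therefore say little about our score once $\delta\gg d^{-1/2}$.

The closest work is that of Boix-Adserà, Bresler and Koehler [5]. They show that Chow-Liu is not robust to entrywise errors in the correlations of a tree Ising model, and they give an algorithm that is. Their guarantee concerns marginals on a few variables, whereas ours concerns all linear functions of all the variables. Our division into strong and weak edges follows theirs, and Lemma 2 is a version of their structural lemma. Katiyar, Hoffmann and Caramanis [6] treat diagonal perturbations of a tree covariance.

Our problem is also that of choosing a tree-sparse preconditioner. Spanning-tree preconditioners for Laplacians have worst-case bounds [7], but these do not compare with the best tree. Jambulapati et al. [8] optimize over diagonal preconditioners and other convex families. The union over all trees is not convex. Spectral sparsification [9], recently applied to graphical models [10], uses $O(d/\delta^2)$ edges and does not return a tree.

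We borrow several tools. The sparse basis in Lemma 3 is a variant of the centroid construction of Kelner et al. [11]. The rounding in Lemma 4 is the metric median of Nemirovski and Yudin (see [12]). Lemma 8 uses Spearman's tetrads, which also underlie quartet tests [13]. Lemma 9 combines heavy paths [14] with the usual proof of Carleson's embedding theorem. Lemma 11, needed only when every cascade fits poorly, adapts known thin-tree arguments [15], [16], [17].

## III. Cascades with correlated errors

### A. Definition

For $A\in\operatorname{sparse}(T,r)$, put $e=x-Ax$ and define the score
$$\omega(A)=\|\operatorname{corr}(e)-I\|.$$
The cascades of [1] are those with score zero.

Let $\Lambda$ be the diagonal part of $\operatorname{cov}(e)$. Treating the errors as uncorrelated gives the model covariance $\Sigma_A=(I-A)^{-1}\Lambda(I-A)^{-\top}$, and
$$(1-\omega)\Sigma_A\preceq\Sigma\preceq(1+\omega)\Sigma_A .$$
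Suppose $\omega<1$, and predict any linear function of $x$ from any collection of others. The linear predictor that is optimal under $\Sigma_A$ has true mean squared error at most $(1+\omega)/(1-\omega)$ times that of the best linear predictor.

### B. Only the tree is difficult to choose

Define
$$\eta(T)=\min_{K\in\mathcal S(T)}\|\Sigma^{1/2}K\Sigma^{1/2}-I\|,\qquad \eta^\star=\min_T\eta(T).$$
For fixed $T$ this is a semidefinite program. A small positive multiple of $I$ shows that $\eta(T)<1$, so a minimizer $K$ is positive definite. It satisfies
$$|y^\top(K-\Sigma^{-1})z|\le\eta(T)\,(y^\top\Sigma^{-1}y)^{1/2}(z^\top\Sigma^{-1}z)^{1/2}.\tag{1}$$

**Lemma 1.** *Every $A\in\operatorname{sparse}(T,r)$ has $\omega(A)\ge\eta(T)$. For any root $r$, one can compute $A\in\operatorname{sparse}(T,r)$ with $\omega(A)\le2\eta(T)/(1-\eta(T))$.*

*Proof.* The matrix $K=\Sigma_A^{-1}$ lies in $\mathcal S(T)$, and $\Sigma^{1/2}K\Sigma^{1/2}$ has the spectrum of $\operatorname{corr}(e)$. This gives the first claim.

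For the second, take a minimizer $K$ and write $\eta=\eta(T)$. Eliminating leaves toward $r$ gives $K=(I-A)^\top\Lambda^{-1}(I-A)$ for some positive diagonal $\Lambda$. The spectrum and diagonal of $\Lambda^{-1/2}\operatorname{cov}(e)\Lambda^{-1/2}$ lie in $[1-\eta,1+\eta]$. So the spectrum of $\operatorname{corr}(e)$ lies between $(1-\eta)/(1+\eta)$ and its reciprocal. ∎

## IV. Simultaneous cascade whitening

**Problem 1** (Cascade whitening). Given $\Sigma\succ0$, choose a rooted tree $(T,r)$ and a matrix $A$ to
$$\text{minimize }\ \|\operatorname{corr}(x-Ax)-I\|\qquad\text{subject to }\ A\in\operatorname{sparse}(T,r).$$
We write $\omega^\star$ for the infimum.

### A. Approximate solution of cascade whitening

The algorithm takes a guess $\delta$ for $\eta^\star$ and proceeds as follows. The Appendix specifies each step.

1. Join variables whose correlation has magnitude at least $1/2$, and call the components *clusters*. Do the same at threshold $30\delta$ to get *regions*.
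2. Choose an entry vertex for each region, and then for each cluster, by linear programming.
3. Choose a parent for each cluster's entry by linear programming and sampling.
4. Choose the edges inside each cluster by semidefinite programming and sampling.
5. Delete one link from each cycle of regions, extend the forest to a tree $\hat T$, and apply Lemma 1.

In Steps 2–4, each option has a cost in each of polynomially many test directions. We minimize the largest total cost in any direction. This keeps small mistakes from lining up.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, for every $\Sigma\succ0$, returns $(\hat T,r)$ and $\hat A\in\operatorname{sparse}(\hat T,r)$ such that, with probability at least $0.8$,*
$$\omega(\hat A)\le C\sqrt{\log d}\;\omega^\star .$$
*Here $C$ is an absolute constant.*

*Proof.* If the graph of $\Sigma^{-1}$ is a forest, Lemma 1 gives score zero. Otherwise every tree misses a nonzero entry of $\Sigma^{-1}$. By (1), $\eta^\star$ is then at least the smallest nonzero magnitude $\delta_0$ of a partial correlation.

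Let $c$ be the small constant of the Appendix. Run Steps 1–5 for each power of two $\delta\in[\delta_0,c/\sqrt L]$, discarding runs in which a step fails. There are polynomially many such $\delta$. Also run the algorithm of Lemma 11. Return the cascade with the least score.

If $\eta^\star\le c/(2\sqrt L)$, some guess lies in $[\eta^\star,2\eta^\star]$. For that guess, Lemma 10 gives $\eta(\hat T)\lesssim\sqrt L\,\eta^\star$, which is at most $1/2$ for small $c$. Lemma 1 gives $\omega(\hat A)\le4\eta(\hat T)\lesssim\sqrt L\,\omega^\star$.

Otherwise $\omega^\star\ge\eta^\star>c/(2\sqrt L)$, and Lemma 11 gives $\omega(\hat A)\lesssim1+\omega^\star\lesssim\sqrt L\,\omega^\star$. ∎

The score is computable, so repetition makes the failure probability exponentially small. Since $\eta(T)<1$ for every tree, the proof also gives an $O(\sqrt{\log d})$-approximation to $\eta^\star$, the error of the best tree-sparse preconditioner.

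### B. Some loss is unavoidable

**Theorem 2.** *Approximating Problem 1 within any constant factor below $\sqrt2$ is NP-hard.*

*Proof.* Hamiltonicity of cubic graphs is NP-complete [18]. Delete an edge $st$ from a cubic graph, and let $G$ denote the remaining graph and its adjacency matrix. It suffices to decide, for each such $G$, whether it has a Hamiltonian path from $s$ to $t$. Put $\Sigma=(I-\tau G)^{-1}$ for a small constant $\tau$.

If the path exists, let $A$ be $\tau$ times its directed adjacency matrix. Then $\operatorname{cov}(e)=I+\tau M+O(\tau^2)$, where $M$ is the adjacency matrix of the remaining perfect matching. So $\omega^\star\le\tau+O(\tau^2)$.

If it does not exist, then every tree $T$ misses two edges of $G$ at some vertex. Indeed, the forest $T\cap G$ would otherwise have no isolated vertex and no leaves other than $s$ and $t$, and would be such a path. So for every $K\in\mathcal S(T)$, some row of $K-\Sigma^{-1}$ has norm at least $\sqrt2\tau$. Hence $\omega^\star\ge\eta^\star\ge\sqrt2\tau/(1+3\tau)$. ∎

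## V. Comparison with Gaussian Chow-Liu

Cascade regression and Gaussian Chow-Liu select the same trees [1]. The following bound applies to both, however the coefficients are chosen.

**Theorem 3.** *For each $d\ge3$ there is a covariance with $\omega^\star\le1/(4\sqrt{d-1})$ such that every cascade on a maximum spanning tree of squared correlations has score at least $1/70$.*

*Proof.* Put $m=d-1$ and $a=1/(16\sqrt m)$. Let $x_0=e_0$ and $x_i=ax_0+e_i$ for $1\le i\le m$. The errors have unit variance, $\mathbb E(e_ie_{i+1})=2a$ for $1\le i<m$, and no other correlations. Thus $\omega^\star\le4a$.

Consecutive leaves have correlation $(2a+a^2)/(1+a^2)$. This exceeds the correlation $a/\sqrt{1+a^2}$ between a leaf and $x_0$, which exceeds all remaining correlations. So a maximum spanning tree $T$ is the path on $1,\dots,m$ together with one edge $0k$.

Let $R$ be the covariance of $e_1,\dots,e_m$. The rows of $R-I$ have absolute sums at most $1/4$, so the entries of $R^{-1}\mathbf 1$ are at least $2/3$. Let $z'$ be $R^{-1}\mathbf 1$ with its $k$th entry set to zero. Put $z=(0,z')$ and $y=(1,0,\dots,0)$. Every $K\in\mathcal S(T)$ has $y^\top Kz=0$, while
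$$y^\top\Sigma^{-1}z=-a\|z'\|^2,\qquad y^\top\Sigma^{-1}y\le2,\qquad z^\top\Sigma^{-1}z\le2\|z'\|^2 .$$
By (1), $\eta(T)\ge a\|z'\|/2\ge a\sqrt{m-1}/3\ge1/70$. Apply Lemma 1. ∎

On this example, Theorem 1 attains score $O(\sqrt{(\log d)/d})$.

## VI. Empirical cascade whitening

With data, we run the same algorithm on the sample covariance.

**Corollary 1.** *Suppose $\Sigma^{-1/2}x$ has sub-Gaussian norm $O(1)$, and we have $n\ge Cd$ independent samples. With probability at least $3/4$, the fitted cascade has population score*
$$\omega(\hat A)\lesssim\sqrt{\log d}\,\big(\omega^\star+\sqrt{d/n}\big).$$

*Proof.* With probability $0.95$, the sample covariance lies between $(1-\gamma)\Sigma$ and $(1+\gamma)\Sigma$, where $\gamma\lesssim\sqrt{d/n}$ and $\gamma\le1/3$ [19, Section 4.7]. For every $A$, the extreme eigenvalues of the error correlation matrix then change by a factor of at most $(1+\gamma)/(1-\gamma)$. So each of the sample and population scores is at most twice the other plus $3\gamma$. Apply Theorem 1. ∎

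## VII. Conclusion

If some tree leaves nearly uncorrelated errors, a tree that does almost as well can be found in polynomial time. The loss is $O(\sqrt{\log d})$, against $\Omega(\sqrt d)$ for the maximum spanning tree.

*Limitations and future work.* We do not know whether a constant ratio is possible. The ratio in Theorem 1 holds for all inputs, but the prediction guarantee of Section III follows only when $\omega^\star$ is below a constant multiple of $1/\sqrt{\log d}$. The convex programs are large, and we have not optimized constants or running time.

## APPENDIX

In Sections A–E we assume $\eta^\star\le\delta\le c/\sqrt L$, for a sufficiently small absolute constant $c$. We put $\varepsilon=\delta\sqrt L$.

### A. Two inner products

Let $H$ be the span of $x_1,\dots,x_d$, and let $H_U$ be the span of the variables indexed by $U$. The *observed* inner product is $\langle y,z\rangle=\mathbb E(yz)$. Its norm is $\|\cdot\|$, and its projection onto $H_U$ is $\Pi_U$. Scale so that $\|x_v\|=1$, and put $\hat\rho_{uv}=\langle x_u,x_v\rangle$. The algorithm uses only observed quantities.

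Fix $T$ and $K$ attaining $\eta^\star$. The *model* inner product $(\cdot,\cdot)$, with norm $|\cdot|$, gives the variables the Gram matrix $K^{-1}$. Then
$$\langle y,z\rangle=(y,z)+(y,Nz)$$
for a self-adjoint $N$ of norm at most $\delta$. Orthogonality refers to the model unless we say otherwise. Put $\xi_v=x_v/|x_v|$ and $\rho_{uv}=(\xi_u,\xi_v)$. Then $|\hat\rho_{uv}-\rho_{uv}|\le3\delta$.

Since $K\in\mathcal S(T)$, the Markov property holds [20]: if $W$ separates $U$ from $U'$ in $T$, the residual of any $y\in H_U$ on $H_W$ is orthogonal to $H_{U'}$. In particular, $\rho$ multiplies along paths. If $y$ and $z$ are supported on the $u$ side and the $v$ side of an edge $uv$, then
$$(y,z)=\rho_{uv}\,(y,\xi_u)\,(z,\xi_v).\tag{2}$$

For a finite family in $H$, define
$$\|(y_i)\|_{\rm op}^2=\max_{|\phi|=1}\sum_i(y_i,\phi)^2 .$$
For independent random vectors with $|y_i|\le\gamma$, the matrix Chernoff bound [21, Theorem 5.1.1] gives
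$$\mathbb E\|(y_i)\|_{\rm op}^2\le2\max_{|\phi|=1}\sum_i\mathbb E(y_i,\phi)^2+\gamma^2L.\tag{3}$$

**Lemma 2.** *Clusters and regions are connected in $T$. An edge of $T$ has $|\rho|\ge0.4$ inside a cluster, $|\rho|\le0.6$ between clusters, and $|\rho|\le33\delta$ between regions. The tree that $T$ induces on the clusters of a region is computable.*

*Proof.* Let $t\in\{1/2,30\delta\}$ and suppose $|\hat\rho_{uv}|\ge t$. For an interior vertex $w$ of the path from $u$ to $v$, one of $|\rho_{uw}|,|\rho_{wv}|$ is at least $\sqrt{t-3\delta}\ge t+3\delta$. So $w$ belongs to the same component, which proves connectedness.

Every edge inside a component lies on such a path, so it has $|\rho|\ge t-3\delta$. An edge between components has $|\rho|\le t+3\delta$.

Within a region, weight each pair of clusters by the largest $|\hat\rho|$ between them. Consider two nonadjacent clusters and any intercluster edge on the path between them. If that edge has $|\rho|=a$, then $a\ge27\delta$, and the pair has weight at most $0.6a+3\delta<a-3\delta$. So the induced tree is the unique maximum spanning tree for these weights. ∎

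For each set $S$ of at most four vertices in a single region, fix an observed-orthonormal basis of $H_S$. We call its members *probes*, and each probe remembers its set $S$. There are $O(d^4)$ probes.

**Lemma 3.** *Suppose each $y_i$ is a combination of at most two variables, and $\sum_i\langle y_i,b\rangle^2\le\tau^2$ for every probe $b$. Then $\|(y_i)\|_{\rm op}\lesssim\tau\sqrt L$.*

*Proof.* Split $T$ recursively into connected pieces. From a piece with at most two outside neighbors, remove a centroid. From a piece with three, remove their median, which leaves pieces with at most two. No piece has more than three outside neighbors, and the depth is $O(L)$.

When $w$ is removed, let $\psi_w$ be the normalized residual of $\xi_w$ on the outside neighbors of its piece. It is orthogonal to every variable outside the piece. Hence the $\psi_w$ form an orthonormal basis. Each involves at most four variables, and each variable has $O(L)$ nonzero coordinates in this basis. By Cauchy–Schwarz,
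$$\sum_i(y_i,\phi)^2\lesssim L\sum_w(\phi,\psi_w)^2\sum_i(y_i,\psi_w)^2 .$$

By (2), unit vectors supported in different regions have inner product at most $33\delta$ in magnitude. So $\psi_w$ is a combination of at most four probes with bounded coefficients. Write $Y=\|(y_i)\|_{\rm op}$. Since $(y_i,b)=\langle y_i,b\rangle-(y_i,Nb)$, we obtain $Y\lesssim\sqrt L(\tau+\delta Y)$. The last term is absorbed because $\delta\sqrt L\le c$. ∎

### B. Choosing entries

Consider a partition of $T$ into connected blocks. Suppose each block $B$ has an unknown *entry* $v_B\in B$ and an unknown *link* $p_B$. The link is either zero or $\rho_{u_Bv_B}\xi_{u_B}$, where $u_B\notin B$ is a neighbor of $v_B$. For $z\in H_B$, define
$$\tilde z=z-(z,\xi_{v_B})p_B,\qquad\tilde H_B=\{\tilde z:z\in H_B\},\qquad n_B(b)=\max_{z\in H_B,\ \|z\|=1}|\langle\tilde z,b\rangle| .$$
If the link comes from an edge, (2) shows that $\tilde z$ is orthogonal to all variables on the $u_B$ side. In either case,
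$$(\tilde z,\tilde z')=(z,z')-|p_B|^2(z,\xi_{v_B})(z',\xi_{v_B}).\tag{4}$$

Put $s(u,v)=(1-\hat\rho_{uv}^2)^{1/2}$. This is a metric, since it equals $\|\Pi_{\{u\}}-\Pi_{\{v\}}\|$. For a chosen vertex $\hat v_B\in B$, let $s_B=s(\hat v_B,v_B)$ if this exceeds $40\delta$, and let $s_B=0$ otherwise.

**Lemma 4.** *Suppose each probe $b$ has a known set $\mathcal B(b)$ of tested blocks, with*
$$\sum_{B\in\mathcal B(b)}n_B(b)^2\lesssim\delta^2.\tag{5}$$
*Then one can compute vertices $\hat v_B$ such that $\sum_{B\in\mathcal B(b)}\langle s_Bp_B,b\rangle^2\lesssim\delta^2$ for every probe.*

*Proof.* Using observed distance, give $v\in B$ the cost
$$c_B(v,b)=\big(\operatorname{dist}(\Pi_Bb,\mathbb Rx_v)-4\delta\|\Pi_Bb\|\big)_+ .$$
Write $m=|\langle p_B,b\rangle|$ and $n=n_B(b)$. For $z\in H_B$ we have $\langle z,b\rangle=\langle\tilde z,b\rangle+(z,\xi_{v_B})\langle p_B,b\rangle$. Also $|(z,\xi_{v_B})-\langle z,x_{v_B}\rangle|\le2\delta\|z\|$. Therefore
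$$\|\Pi_Bb-\langle p_B,b\rangle x_{v_B}\|\le n+2\delta m .$$
In particular $m/2-n\le\|\Pi_Bb\|\le2m+n$. It follows that
$$c_B(v_B,b)\le2n,\qquad m\,(s(v,v_B)-10\delta)_+\le c_B(v,b)+2n .$$

Choose distributions $\mu_B$ on the blocks to minimize $\max_b\sum_{B\in\mathcal B(b)}\mathbb E\,c_B(v,b)^2$. This is a linear program. By (5), the true entries show that its value is $O(\delta^2)$. Hence
$$\sum_{B\in\mathcal B(b)}\langle p_B,b\rangle^2\;\mathbb E(s(v,v_B)-10\delta)_+^2\lesssim\delta^2 .$$

Let $\hat v_B\in B$ be the center of a smallest closed $s$-ball of mass above $1/2$. Let $t$ be the least radius of such a ball centered at $v_B$. The two balls meet, so $s(\hat v_B,v_B)\le2t$. Moreover, $s(v,v_B)\ge t$ with probability at least $1/2$. If $s_B>0$, then $t-10\delta\ge s_B/4$. So the expectation above is at least $s_B^2/32$. ∎

Step 2 applies Lemma 4 twice.

*Regions.* Root $T$ anywhere. Each region $D$ gets its top vertex as entry, and its link comes from the edge above that vertex. The top region has link zero. The spaces $\tilde H_D$ are mutually orthogonal.

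Let a probe $b$ test every region but its own. For $z$ in a tested region, $\langle\tilde z,b\rangle=(\tilde z,\,b-\tilde b+Nb)$, and $|b-\tilde b+Nb|\lesssim\delta$. Bessel's inequality gives (5), so Lemma 4 provides vertices $\hat v_D$.

*Clusters.* Root the cluster tree of $D$ at the cluster containing $\hat v_D$. Call $D$ *misrooted* if this cluster does not contain $v_D$. Assign entries and links as follows.

- A nonroot cluster $B$ takes them from the edge of $T$ joining it to its parent cluster $\operatorname{pa}(B)$.
- The root cluster of a correctly rooted region $D$ takes $v_D$ and $p_D$.
- The root cluster of a misrooted region takes any entry and link zero.

Within a region, the spaces $\tilde H_B$ are mutually orthogonal. Their sum is $H_D$ if $D$ is misrooted. Otherwise it is $\tilde H_D$, because the nonroot spaces lie in $H_D$ and are orthogonal to $\xi_{v_D}$.

A probe with set $S$ tests every cluster except those that meet $S$ and their ancestors within the same region. The untested clusters lie on at most four paths. By (2), unit vectors in clusters $k$ steps apart have inner product at most $0.6^k$ in magnitude. So if $|y_B|\lesssim\delta$ for all $B$, and $y_B\in H_{\operatorname{pa}(B)}$ for nonroot $B$, bounding the row sums of the Gram matrix on each path gives
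$$\sum_{B\notin\mathcal B(b)}\langle y_B,b\rangle^2\lesssim\delta^2.\tag{6}$$

**Lemma 5.** *We have $\|(p_D)_{D\text{ misrooted}}\|_{\rm op}\lesssim\varepsilon$. The clusters satisfy (5), and the entries that Lemma 4 chooses for them satisfy $\|(s_Bp_B)\|_{\rm op}\lesssim\varepsilon$.*

*Proof.* A misrooted region has $s_D\ge\sqrt3/2$. A probe leaves only one region untested, and $|p_D|\le33\delta$. So
$$\sum_{D\text{ misrooted}}\langle p_D,b\rangle^2\lesssim\delta^2\tag{7}$$
for every probe. Lemma 3 gives the first claim.

For a region $D$ other than that of $b$, the orthogonal decomposition above and (4) give
$$\sum_{B\subset D}n_B(b)^2\lesssim n_D(b)^2+\mathbf 1[D\text{ misrooted}]\,\langle p_D,b\rangle^2 .$$
These terms sum to $O(\delta^2)$ by (5) for regions and (7). For a tested cluster in the region of $b$, the set $S$ lies on the parent side of the link. So $\langle\tilde z,b\rangle=(\tilde z,Nb)$, and Bessel's inequality bounds the total contribution of these clusters by $O(\delta^2)$. This proves (5).

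A nonroot cluster $B$ is tested by the probe $x_{u_B}$ with $S=\{u_B\}$. Hence $|s_Bp_B|\lesssim\delta$. The same holds for root clusters, where $|p_B|\le33\delta$. Now Lemma 4 and (6) give $\sum_B\langle s_Bp_B,b\rangle^2\lesssim\delta^2$. Apply Lemma 3. ∎

From here on, $B$ denotes a cluster.

### C. Choosing parents

Put $t_B=(x_{\hat v_B},\xi_{v_B})p_B$, so that $x_{\hat v_B}-t_B=\tilde x_{\hat v_B}$.

**Lemma 6.** *One can sample vectors $y_B$, each a multiple of one variable, such that $\|(y_B-t_B)\|_{\rm op}\lesssim\varepsilon$ with probability at least $0.9$. For nonroot $B$, the variable lies in $\operatorname{pa}(B)$. For root $B$, we have $|y_B|\lesssim\delta$, and the variable lies outside the region unless $y_B=0$.*

*Proof.* The options are vectors $y=ax_u$, with $a$ an integer multiple of $\delta/d$.

- For nonroot $B$, require $u\in\operatorname{pa}(B)$ and $\|\Pi_{\operatorname{pa}(B)}x_{\hat v_B}-y\|\le3\delta$.
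- For root $B$, allow $y=0$, and allow any $u$ outside the region with $|a|\le40\delta$.

There are $O(d)$ options for each $u$. For nonroot $B$, the vector $\tilde x_{\hat v_B}$ is orthogonal to $H_{\operatorname{pa}(B)}$, so $\|\Pi_{\operatorname{pa}(B)}x_{\hat v_B}-t_B\|\le2\delta$. In both cases, therefore, some option is within $\delta/d$ of $t_B$, and every option is within $O(\delta)$.

Choose distributions on the options to minimize
$$\max_b\sum_{B\in\mathcal B(b)}\mathbb E\langle x_{\hat v_B}-y_B,b\rangle^2 .$$
By (5), this linear program has value $O(\delta^2)$. Since $y_B-t_B=\tilde x_{\hat v_B}-(x_{\hat v_B}-y_B)$, (5) and (6) give $\sum_B\mathbb E\langle y_B-t_B,b\rangle^2\lesssim\delta^2$.

Apply Lemma 3 to all the differences $y-t_B$, each multiplied by the square root of its probability. Then sample independently, and use (3) and Markov's inequality. ∎

### D. Choosing edges inside clusters

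Identify a pair $uv$ in a cluster with its path $P$ in $T$, viewed as a set of edges. Put
$$\ell(P)=-\log|\rho_{uv}|,\qquad\lambda(P)=e^{2\ell(P)}-1 .$$
The length $\ell$ is additive, and each edge has length below $1$. Define $\hat\ell$ and $\hat\lambda$ from $\hat\rho$ in the same way.

For $w\in B$, put $X_w=\xi_w/\rho_{wv_B}$. For an edge $f=w'w$ of $B$, with $w'$ nearer to $v_B$, define
$$G_f=X_w-X_{w'},\qquad g_f=G_f/|G_f| .$$
Then $|G_f|^2=\lambda(f)/\rho_{w'v_B}^2$. Also put $\sigma_B=(1-|p_B|^2)^{1/2}\ge0.8$ and $g_B=(\xi_{v_B}-p_B)/\sigma_B$. By (2), $g_B$ and the $g_f$ form an orthonormal basis of $\tilde H_B$.

Call $d$ vectors *nearly orthonormal* if they differ from an orthonormal basis of $H$ by a family of norm $O(\varepsilon)$. For small $c$, such vectors form a basis with singular values in $[1/2,2]$.

**Lemma 7.** *The vectors $g_B$ and $g_f$, over all clusters, are nearly orthonormal.*

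*Proof.* In a correctly rooted region they form an orthonormal basis of $\tilde H_D$. In a misrooted region they form an orthonormal basis $(z_j)$ of $H_D$. There, replace each $z_j$ by $z_j-(z_j,\xi_{v_D})p_D$. Since $\sum_j(z_j,\xi_{v_D})^2=1$, Lemma 5 bounds the combined change over all such regions by $O(\varepsilon)$. By (4), the new vectors are within $O(\delta^2)$ in operator norm of an orthonormal basis of $\tilde H_D$. The spaces $\tilde H_D$ are mutually orthogonal. ∎

**Lemma 8.** *For each cluster, one can compute distributions on pairs, one for each unknown edge $f$ of the cluster, with the following properties. A draw $P_f$ always satisfies $f\in P_f$, $\ell(P_f)\le1$ and $\ell(P_f\setminus f)\lesssim\delta^2\ell(f)$. For every path $Q$ in the cluster,*
$$\sum_f\mathbb E\,\frac{\ell((P_f\setminus f)\cap Q)^2}{\ell(f)}\lesssim\delta^2\ell(Q).\tag{8}$$

*Proof.* **Tetrads.** The model inner product extends to the exterior square of $H$ by
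$$(y\wedge z,\ y'\wedge z')=(y,y')(z,z')-(y,z')(z,y').$$
The observed inner product extends likewise, and differs from it by an operator $N_2$ of norm at most $3\delta$. In particular, $1-\hat\rho^2=(1+O(\delta))(1-\rho^2)$. So for an absolute constant $C_0$, we have $|\hat\ell-\ell|\le C_0\delta\ell$ whenever $\min(\ell,\hat\ell)\le4$. In that range, $\hat\lambda=(1+O(\delta))\lambda\asymp\ell$.

For $P=uv$, let $\beta_P$ and $\hat\beta_P$ be $x_u\wedge x_v$ normalized in the model and observed norms. We claim that
$$|(\beta_P,\beta_Q)|=\frac{\lambda(P\cap Q)}{\sqrt{\lambda(P)\lambda(Q)}}.\tag{9}$$
If the paths share no edge, one vertex separates the two pairs, and the determinant vanishes. Otherwise its two terms have the same sign and have magnitudes $e^{-\ell(P)-\ell(Q)}$ and $e^{-\ell(P)-\ell(Q)+2\ell(P\cap Q)}$. Since $|\xi_u\wedge\xi_v|=e^{-\ell(P)}\sqrt{\lambda(P)}$, (9) follows. In particular, the $\beta_f$ of distinct edges are orthonormal.

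Writing $\nu(P,Q)=(\beta_P,N_2\beta_Q)$, we also have
$$\langle\hat\beta_P,\hat\beta_Q\rangle=(1+O(\delta))\big[(\beta_P,\beta_Q)+\nu(P,Q)\big].\tag{10}$$

**Candidates.** The bottleneck distance of a pair is the minimum, over chains in the cluster joining it, of the largest $\hat\ell$ of a hop. It is at most $\log2$. Call a pair a *candidate* if its $\hat\ell$ is at most $1+3C_0\delta$ times its bottleneck distance.

Every edge $f$ is a candidate, because each chain between its ends has a hop whose path contains $f$. Conversely, let $P$ be a candidate with longest edge $f$. Using $P$ itself as the chain gives $\ell(P\setminus f)\lesssim\delta\ell(f)$. Also $\ell(P)\le1$. We call $P$ a *copy* of $f$.

For two copies of one edge, (9) is $1-O(\delta)$. The intersection of copies of different edges misses one of the two longest edges, so there (9) is $O(\sqrt\delta)$. By (10), we can sort the candidates into groups, one for each edge.

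**The program.** For each pair $Q$ with $\hat\ell(Q)\le4$, define the cost
$$c(P,Q)=\operatorname{dist}\Big(|\langle\hat\beta_P,\hat\beta_Q\rangle|,\ \Big\{0,\sqrt{\hat\lambda(P)/\hat\lambda(Q)}\Big\}\Big).$$
For an edge $f$, (9) is either $0$ or $\sqrt{\lambda(f)/\lambda(Q)}$. Hence $c(f,Q)\lesssim\delta|(\beta_f,\beta_Q)|+|\nu(f,Q)|$. Bessel's inequality gives $\sum_fc(f,Q)^2\le C_1\delta^2$ for an absolute constant $C_1$.

Discard each candidate that has $c(P,Q)^2>C_1\delta^2$ for some $Q$. Find a distribution on each group such that
$$\sum_f\mathbb E\,c(P_f,Q)^2\le2C_1\delta^2\ \text{ for all }Q,\qquad\sum_f\mathbb E\,\hat\beta_{P_f}\otimes\hat\beta_{P_f}\preceq2I,$$
where the second constraint uses the observed inner product. The true edges are feasible for this semidefinite program. The second constraint gives $\sum_f\mathbb E\,\nu(P_f,Q)^2\lesssim\delta^2$.

**The bounds.** Let $P$ be a copy of $f$, and suppose $f\notin Q$. Then (9) is $O(\delta)\sqrt{\lambda(P)/\lambda(Q)}$, so it is closer to zero than to the other value in the cost. By (10),
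$$\frac{\ell(P\cap Q)^2}{\ell(f)\,\ell(Q)}\lesssim c(P,Q)^2+\nu(P,Q)^2.\tag{11}$$
Taking $Q$ to be either component of $P\setminus f$ gives $\ell(P\setminus f)\lesssim\delta^2\ell(f)$ for every retained copy.

Suppose $\ell(Q)\le2$. Summing (11) bounds the terms of (8) with $f\notin Q$. The terms with $f\in Q$ total $O(\delta^4\ell(Q))$.

Cut a longer $Q$ into subpaths of length at most $2$, all but the last of length at least $1$. Each $P_f$ shares edges with at most two of them. Adding their bounds proves (8). ∎

Draw the pairs $P_f=uv$ independently. Put $g'_f=\pm(X_u-X_v)/|G_f|$, with the sign chosen so that the coefficient of $g_f$ is $1$.

**Lemma 9.** *With probability at least $0.9$, $\|(g'_f-g_f)\|_{\rm op}\lesssim\varepsilon$, where $f$ ranges over the edges of all clusters.*

*Proof.* Along $P_f$, the numbers $|\rho_{wv_B}|$ vary by a bounded factor. So $g'_f-g_f$ is a combination of the $g_{f'}$ with $f'\in P_f\setminus f$, with coefficients of size $O(\sqrt{\ell(f')/\ell(f)})$. By Lemma 8, $|g'_f-g_f|\lesssim\delta$.

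Fix a unit vector $\phi$. Regard each edge $f'$ as an interval of length $\ell(f')$, and let $h$ equal $|(g_{f'},\phi)|/\sqrt{\ell(f')}$ on it. Lemma 7 gives $\int h^2\lesssim1$.

Use the heavy-path decomposition to partition the edges of each cluster into paths, so that any path meets $O(L)$ of them. This cuts $P_f\setminus f$ into $O(L)$ intervals $I$. Let $h_I$ be the average of $h$ on $I$. By Cauchy–Schwarz,
$$(g'_f-g_f,\phi)^2\lesssim L\sum_I\frac{\ell(I)^2}{\ell(f)}\,h_I^2 .$$

Give each such interval the weight $\ell(I)^2/\ell(f)$ times the probability of its draw. By (8), the intervals inside a subpath $J$ have total weight $O(\delta^2\ell(J))$.

On one heavy path, the intervals with $h_I>t$ cover a disjoint union of subpaths. This union lies in $\{Mh>t\}$, where $M$ is the uncentered Hardy–Littlewood maximal operator. So these intervals have total weight $O(\delta^2)\,\ell(\{Mh>t\})$. Integrate against $2t\,dt$, use $\int(Mh)^2\lesssim\int h^2$, and sum over the heavy paths. The result is
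$$\sum_f\mathbb E(g'_f-g_f,\phi)^2\lesssim\delta^2L .$$
Apply (3) and Markov's inequality. ∎

### E. Assembling the tree

Take the pairs $P_f$ as edges. For each nonzero $y_B$, also join $\hat v_B$ to the variable of $y_B$. Each region then points to at most one other region. On each directed cycle of regions, delete one such edge.

**Lemma 10.** *With probability at least $0.8$, the resulting graph is a forest, and every tree $\hat T$ containing it has $\eta(\hat T)\lesssim\varepsilon$.*

*Proof.* Assume the events of Lemmas 6 and 9. The vectors $g_B$ and $g'_f$ are nearly orthonormal. A cycle among the pairs $P_f$ would make the $g'_f$ linearly dependent. So these pairs form a spanning tree of each cluster.

We next modify the vectors so that they use the chosen entry and parent. Fix $B$, and write
$$v=\hat v_B,\qquad\kappa=\rho_{vv_B},\qquad\sigma=\sigma_B,\qquad w_B=y_B/|x_v|,\qquad\Delta_B=w_B-\kappa p_B .$$
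Lemma 6 gives $\|(\Delta_B)\|_{\rm op}\lesssim\varepsilon$. The $g'_f$ of $B$ span the orthogonal complement of $\xi_{v_B}$ in $H_B$. Hence
$$\xi_v=\kappa\xi_{v_B}+\sum_f\alpha_fg'_f,\qquad\sum_f\alpha_f^2\lesssim1-\kappa^2\asymp s(v,v_B)^2.\tag{12}$$

*First, suppose $s_B=0$.* Then $|\kappa|\ge1/2$ and $\sum_f\alpha_f^2\lesssim\delta^2$. Keep the $g'_f$, and replace $g_B$ by
$$\frac{\xi_v-w_B}{\kappa\sigma}=g_B+\frac{\sum_f\alpha_fg'_f-\Delta_B}{\kappa\sigma}.$$
The sums for different clusters use disjoint parts of a nearly orthonormal family. So these changes have combined norm $O(\varepsilon)$. Each resulting vector is supported on one chosen edge or one vertex.

*Second, suppose $s_B>0$.* Replace the vectors of $B$ by
$$F_B=\frac{\xi_{v_B}-\kappa w_B}{\sigma},\qquad F_f=g'_f-\frac{\alpha_f}{\sigma^2}w_B .$$
The changes are
$$F_B-g_B=\frac{(1-\kappa^2)p_B-\kappa\Delta_B}{\sigma},\qquad F_f-g'_f=-\frac{\alpha_f}{\sigma^2}(\kappa p_B+\Delta_B).$$
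Their squared inner products with any $\phi$ total at most a constant times $(s_Bp_B,\phi)^2+(\Delta_B,\phi)^2$. By Lemmas 5 and 6, the combined norm over all clusters is $O(\varepsilon)$. By (12), the sum of the tensor squares of the new vectors is
$$\frac{\xi_{v_B}^{\otimes2}}{\sigma^2}+\sum_f(g'_f)^{\otimes2}-\frac{\xi_v\otimes w_B+w_B\otimes\xi_v}{\sigma^2}+\gamma\,w_B^{\otimes2}$$
for a scalar $\gamma$. Its off-diagonal terms involve only chosen edges.

The modified family is thus nearly orthonormal. Consider a directed cycle of regions, with vertex set $Z$. Its $|Z|$ vectors lie in $H_Z$ and are independent, so they span $H_Z$. Deleting the edge of a root cluster $B$ amounts to setting $w_B=0$ in the definitions of its new vectors. Here $w_B\in H_Z$ and $|w_B|\lesssim\delta$, and the coefficients of $w_B$ have bounded sum of squares. Distinct cycles are disjoint, so all deletions together change the family by $O(\delta)$. The chosen edges form a tree on each region, and no cycle of regions remains. So the graph is a forest.

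Write the final vectors as the components of $Wx$. We have shown that $W^\top W\in\mathcal S(\hat T)$. Their model Gram matrix is $I+O(\varepsilon)$, and so is their observed Gram matrix $W\Sigma W^\top$. The latter has the spectrum of $\Sigma^{1/2}W^\top W\Sigma^{1/2}$. ∎

### F. When every cascade fits poorly

We use two known algorithms.

- Given a point $z$ of a spanning tree polytope, one can compute edge weights in polynomial time so that the weighted random spanning tree contains each edge $i$ with probability at most $2z_i$ [22].
- Given rational Hermitian matrices $M_i$ of rank at most one, one can compute signs in polynomial time with $\|\sum_i\pm M_i\|\le13\|\sum_iM_i^2\|^{1/2}$ [23].

**Lemma 11.** *One can compute a cascade with score $O(1+\omega^\star)$ in polynomial time.*

*Proof.* All norms here are observed. Build a multigraph on $\{0,\dots,d\}$ whose edges $i$ carry unit vectors $w_i$. The edge $0v$ carries $x_v$. The parallel edges $uv$ carry a $(1/d)$-net of the unit circle of $H_{\{u,v\}}$, chosen with both coefficients nonzero.

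The labels of a spanning tree are, up to sign, the standardized errors of a cascade. To see this, orient the tree away from $0$, delete $0$, and join the resulting roots with zero coefficients. Conversely, the standardized errors of any cascade are each within $1/d$ of the labels of a spanning tree.

Minimize $\theta=\|\sum_iz_i\,w_i\otimes w_i\|$ over the spanning tree polytope. Then $\theta\lesssim1+\omega^\star$, and taking traces gives $\theta\ge1$. Discard the edges with $z_i=0$. Use the weights from [22], and normalize the weighted incidence vectors by the Laplacian grounded at $0$. By Kirchhoff's formula, this gives vectors $q_i$ with $\sum_iq_iq_i^\top=I$ and $\|q_i\|^2\le2z_i$.

Let $n\ge2^{16}$ be the least power of two that is at least the number of edges. Make $n_i=\lceil nz_i\rceil$ copies of edge $i$, each carrying the tensor square of
$$\big(q_i/\sqrt{n_i},\ w_i/\sqrt{n\theta}\big).$$
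These matrices have norm at most $3/n$. Their sum $M$ has first diagonal block $I$ and second diagonal block at most $2I$. So $\|M\|\le3$.

Sign the matrices using [23]. Keep and double those with positive sign, and halve $n$. While $\|M\|\le4$, this changes $M$ by at most $13\sqrt{12/n}$. Repeat until $n=2^{16}$. The changes total less than $1/2$.

The first block remains positive definite, so the surviving edges connect the graph. The second block shows that their labels satisfy $\|\sum w_i\otimes w_i\|\lesssim\theta$. Any spanning tree of the survivors therefore has $0\preceq\operatorname{corr}(e)\preceq O(\theta)I$. ∎

## References

[1] N. C. Landolfi and S. Lall, "Probabilistic modeling using tree linear cascades," arXiv:2202.07205, 2022.

[2] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, 1968.

[3] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow-Liu," *STOC*, 2021.

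[4] C. Daskalakis and Q. Pan, "Sample-optimal and efficient learning of tree Ising models," *STOC*, 2021.

[5] E. Boix-Adserà, G. Bresler and F. Koehler, "Chow-Liu++: Optimal prediction-centric learning of tree Ising models," arXiv:2106.03969, 2021.

[6] A. Katiyar, J. Hoffmann and C. Caramanis, "Robust estimation of tree structured Gaussian graphical model," arXiv:1901.08770, 2019.

[7] D. A. Spielman and J. Woo, "A note on preconditioning by low-stretch spanning trees," arXiv:0903.2816, 2009.

[8] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[9] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[10] I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154, 2026.

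[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "On the power of preconditioning in sparse linear regression," arXiv:2106.09207, 2021.

[12] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[13] A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang, "Spectral methods for learning multivariate latent tree structure," arXiv:1107.1283, 2011.

[14] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, 1983.

[15] N. J. A. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," *SODA*, 2014.

[16] N. Anari and S. Oveis Gharan, "The Kadison-Singer problem for strongly Rayleigh measures and applications to asymmetric TSP," arXiv:1412.1143, 2014.

[17] T. Kathuria, "A walk from free probability to matrix discrepancy III: Higher rank Kadison-Singer and spectrally thin trees," arXiv:2609.21279, 2026.

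[18] M. R. Garey, D. S. Johnson and R. E. Tarjan, "The planar Hamiltonian circuit problem is NP-complete," *SIAM J. Comput.*, 1976.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[22] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi, "An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem," *Oper. Res.*, 2017.

[23] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266, 2026.
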